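# Covariant quantum kernels are classical up to discrete logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry is a leading proposal for protecting quantum kernels from exponential concentration. A covariant kernel over a cyclic group has a provable learning advantage if discrete logarithms are hard, and it has been hoped that non-abelian groups give advantages of a new kind. We show that they do not. Consider any covariant kernel over any finite group, with any representation and fiducial state, and data spread over cosets or built from independent, identifiable factors of this type. After polynomially many shots, taken before the dataset is seen, the kernel is reproduced in mean square by an explicit feature map of polynomial dimension. A polynomial-size classical circuit with abelian discrete logarithm gates evaluates this map. For permutation groups no such gates are needed. Conversely, abelian discrete logarithms reduce to covariant kernels of constant variance. Hence, on such data, covariant kernels that are hard for classical circuits exist if and only if abelian discrete logarithms are hard for classical circuits. The proof uses the classification of finite simple groups.

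## I. Introduction

A quantum kernel is worth measuring only if it passes two tests. Its values must be resolvable with polynomially many shots, and they must be hard to obtain classically. Thanasilp, Wang, Cerezo and Holmes showed that many embeddings fail the first test: their kernels concentrate exponentially, and the trained model ignores its input [1]. As a way forward, they pointed to embeddings that carry the symmetry of the problem. They singled out the discrete logarithm kernel of Liu, Arunachalam and Temme [2] and its generalization to covariant kernels by Glick et al. [3], and asked how far this approach extends.

There are reasons for optimism. Covariant kernels on coset data provably avoid concentration [4]. Non-abelian groups also have irreducible representations of exponential dimension, which a quantum computer can apply and a classical computer cannot store. Classical kernels on permutations are usually truncated to their lowest Fourier components, and avoiding this truncation was suggested as a source of advantage [3].

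Here we determine the power of covariant kernels on group-structured data. Whatever survives concentration can be computed classically from a table of measured numbers, given abelian discrete logarithms. Thus the mechanism of Ref. [2] is the only one available. Table I summarizes the results.

| Group | Resource needed after data acquisition | Result |
|---|---|---|
| Any finite black-box group | Abelian discrete logarithms | Theorem 1 |
| Matrix group over a finite field | Finite-field discrete logarithms | Corollary 2 |
| Matrix group in fixed characteristic | Quasi-polynomial classical circuits | Corollary 2 |
| Permutation group | Classical polynomial time | Corollary 2 |

**Table I. Cost of evaluating a covariant kernel on structured data.** By Theorem 3, the resource in the first row is also necessary.

We use the notion of simulation from the study of barren plateaus: a quantum device is available for an initial round of measurements and is then switched off [5]. Appendix A compares our results with earlier work.

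## II. Results

### A. Framework

Let $G$ be a finite group whose elements have unique $n$-bit encodings, with black boxes for multiplication and inversion. Given a unitary representation $\pi$ and a fiducial state $\rho_0$, the covariant kernel is

$$\kappa(x,x')=\mathrm{Tr}[\rho(x)\rho(x')],\qquad \rho(x)=\pi(x)\rho_0\pi(x)^\dagger .$$

We place no limit on the number of qubits or on the circuits for $\pi$ and $\rho_0$. We only use that $\kappa$ is an *invariant kernel*: it is positive semidefinite, takes values in $[0,1]$, and satisfies $\kappa(gx,gx')=\kappa(x,x')$. A *shot* is a random bit with mean $\kappa(x,x')$, as in the Loschmidt Echo test, or mean $(1+\kappa(x,x'))/2$, as in the SWAP test.

Like concentration itself, our results refer to a data distribution.

**Definition 1 (Structured data).** Let $\nu$ be the law of $x=g_1g_2\cdots g_r$, where

1. the factors $g_t$ are independent;
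2. each factor is distributed as a mixture of at most $m$ uniform distributions on cosets of subgroups of $G$;
3. a classical circuit of size $\mathrm{poly}(n)$ recovers the factors from $x$.

A distribution $\mu$ is *$(r,m,B)$-structured* if $\mu(x)\le B\,\nu(x)$ for all $x$, for some such $\nu$.

For $r=1$ the third condition is empty. This case contains the uniform data of Ref. [2] and the coset-labeling problem of Refs. [3, 4] over any finite group. A point is a coset of the trivial subgroup, so a factor can also have any distribution on $m$ points. Larger $r$ therefore covers independent coordinates in a direct product, Mallows distributions on rankings [6], and cosets with independent errors on every coordinate, provided the errors can be identified. The factor $B$ permits further dependence and conditioning on events of inverse-polynomial probability. Labels are arbitrary throughout.

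**Definition 2 (DL circuit).** A *discrete logarithm gate* for an abelian group $A=\langle a_1\rangle\times\cdots\times\langle a_k\rangle$ maps $a_1^{e_1}\cdots a_k^{e_k}$ to $(e_1,\dots,e_k)$. Its output on other inputs is arbitrary. A *DL circuit* is a classical circuit with gates for the operations of $G$, and with discrete logarithm gates for fixed abelian subgroups of $G$ and for multiplicative groups of fields of size at most $2^n$.

As usual, circuits may contain hardwired constants.

### B. Why concentration leaves only small representations

Suppose first that the data are uniform on $G$. Fourier expansion over the irreducible representations $\lambda$, of dimensions $d_\lambda$, gives

$$\kappa(x,x')=\sum_\lambda \mathrm{Tr}[A_\lambda\,\lambda(x^{-1}x')],\qquad A_\lambda\ge0,\qquad \sum_\lambda\mathrm{Tr}A_\lambda\le1 .$$

By Schur orthogonality the terms are orthogonal, with mean squares $\mathrm{Tr}[A_\lambda^2]/d_\lambda$. All representations of dimension at least $d$ therefore contribute at most $1/d$ in total. The exponentially large representations are exponentially concentrated, even when the kernel as a whole is not.

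Two obstacles separate this observation from a simulation. The surviving representations are unknown and must be found from shots. They must then be evaluated on a group element given only as a bit string. The second task can already be hard in dimension one, which is the point of Ref. [2]. For a general group it includes testing membership in a subgroup.

### C. Classical surrogates

Our main result overcomes both obstacles.

**Theorem 1 (Surrogates for covariant kernels).** *Let $\mu$ be an $(r,m,B)$-structured distribution on $G$, and let $\epsilon,\delta\in(0,1)$. There is a non-adaptive randomized experiment with the following property. For every invariant kernel $\kappa$, with probability at least $1-\delta$, its shots determine a feature map $\Phi:G\to\mathbb R^D$ such that*

$$\mathbb E_{x,x'\sim\mu}\big[(\kappa(x,x')-\langle\Phi(x),\Phi(x')\rangle)^2\big]\le\epsilon^2 .$$

*The number of shots, the dimension $D$, and the size of a DL circuit computing $\Phi(x)$ from $x$ and the outcomes are bounded by a fixed polynomial in $n,r,m,B,1/\epsilon,1/\delta$.*

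The experiment uses only ordinary kernel evaluations. It depends on $\nu$, but not on the kernel, the dataset or the labels. The surrogate is itself positive semidefinite, so training with it remains convex. The proof is in Appendix B.

Ref. [1] showed that a concentrated kernel gives a model statistically indistinguishable from a data-independent one. Theorem 1 gives a counterpart that needs no concentration assumption.

**Corollary 1 (Indistinguishability from a classical model).** *Consider any classical algorithm that receives $N_s$ independent points from $\mu$, counting training and test points, together with arbitrary labels. Suppose it adaptively takes $N$ shots on off-diagonal entries of their Gram matrix. Simulating the shots with the surrogate of Theorem 1, clipped to $[0,1]$, changes the joint distribution of data and output by at most $NN_s\epsilon$ in total variation.*

This applies to support vector machines, ridge regression and unsupervised kernel methods alike. Choosing $\epsilon\ll1/(NN_s)$ costs only a polynomial factor.

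### D. Computing in the group

The surrogate stores one measured matrix for each element of a short list, and multiplies these matrices along a word representing the input. Since the matrices carry shot noise, the word must be short. The next theorem supplies such words in every finite group.

**Theorem 2 (Factorization).** *For every subgroup $H\le G$ there are a list $\Sigma\subseteq H$ of $\mathrm{poly}(n)$ elements and a DL circuit of size $\mathrm{poly}(n)$ that decides whether $g\in G$ belongs to $H$. If it does, the circuit writes $g$ as a product of $\mathrm{poly}(n)$ elements of $\Sigma$. The polynomials do not depend on $G$ or $H$.*

The proof is in Appendix C. These circuits are the only part of the surrogate that we do not construct efficiently in general. They depend on the subgroups alone, so the same circuits serve every embedding and every choice of cosets.

In the design of Refs. [3, 4], the data lie in a few cosets of a subgroup that fixes $\rho_0$. The kernel is then constant on pairs of cosets. In that case Theorem 2 gives a surrogate that is accurate on every pair of data points, whatever their distribution.

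For the most familiar groups, more can be said.

**Corollary 2 (Permutation and matrix groups).**

1. *If $G$ is a permutation group, Theorem 1 holds without discrete logarithm gates. The experiment and surrogate are constructed in classical polynomial time from a description of $\nu$.*
2. *If $G$ is a matrix group over a finite field, finite-field logarithms suffice. In fixed characteristic, $\Phi$ has ordinary classical circuits of quasi-polynomial size.*

A description of $\nu$ consists of subgroup generators, coset representatives, mixture weights and the circuit in Definition 1. In particular, every covariant kernel on uniform or Mallows-distributed rankings has an efficient classical surrogate.

### E. Discrete logarithms are necessary

Call a family of groups *efficient* if it has unique $n$-bit encodings and polynomial-size circuits for multiplication and inversion.

**Theorem 3 (Equivalence).** *The following are equivalent.*

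1. *Discrete logarithms have polynomial-size classical circuits in every efficient family of abelian groups.*
2. *Every family of invariant kernels on efficient groups, with structured data and polynomial $r,m,B$, is approximated to any inverse-polynomial root-mean-square error by polynomial-size classical circuits.*

*If the first statement fails, the second fails at error $1/100$ for uniform data and a single-qubit covariant kernel. This kernel has variance at least $1/8$ and is efficiently evaluated on a quantum computer.*

## III. Discussion

Symmetry does protect quantum kernels from exponential concentration. On structured data, however, the protected part lies in a space of polynomial dimension, and evaluating it requires nothing beyond abelian discrete logarithms. Any superpolynomial circuit lower bound for such a kernel is therefore a lower bound for discrete logarithms. Larger representations, deeper fiducial states and non-abelian Fourier transforms do not change this.

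The result has limits. A quantum computer may still be needed for the initial measurements, since even one kernel value can be hard to compute from a circuit description. Our polynomials are large, so polynomial speed-ups remain possible. For general black-box groups the simulation is non-uniform. Projected kernels are usually not invariant, and are then not covered.

The main remaining question is whether Definition 1 can be dropped. A covariant advantage of a new kind over a finite group would need data that are exponentially sparse in their cosets, or at least superpolynomially so, and that have no efficiently recoverable independent factors. We know of no example.

## Appendix A: Related work

### 1. Concentration and classical simulation

Kübler, Buchholz and Schölkopf related learnability to the large eigenvalues of the kernel integral operator [7]. Cerezo et al. argued case by case that models free of barren plateaus live in small, simulable subspaces [5]. Lerch et al. constructed surrogates for small patches of parameter space [8]. Shin, Sweke and Jeong studied classical evaluation of kernels whose core tensor has small bond dimension [9]. Theorem 1 assumes neither small angles nor a bound on bond dimension.

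For abelian groups, surrogates follow from sampling characters. This is the idea of random Fourier features [10], which Aharonov and Regev had used with classical advice [11] and which Landman et al. applied to quantum models [12]. We are not aware of an earlier general result for non-abelian covariant kernels.

Appendix B uses Nyström sampling [13]. Its telescoping step is in the spirit of tensor-train truncation [14] and of the analysis of unbounded-width permutation branching programs [15].

### 2. Algorithms for groups

Factorization along a subgroup chain is due to Sims [16]. Our treatment of solvable groups and the reduction to simple groups follow the strategy of Luks [17] and of Beals and Babai [18].

Babai, Beals and Seress solved constructive membership uniformly for matrix groups of odd characteristic, using number-theoretic oracles [19]. The quantum black-box algorithms of Ref. [20] are efficient when the non-abelian composition factors have small permutation degree. Le Gall, Nishimura and Thakkar treat all black-box groups with a quantum verifier and an input-dependent classical witness [21]. The black-box membership algorithm for Suzuki groups in Ref. [22] has steps of cost linear in the field size. Theorem 2 is non-uniform, but it covers all groups, is classical apart from logarithms, and returns short words.

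For simple groups we use the dihedral trick familiar from Bray's algorithm [23] and from work of Kantor and Kassabov [24]. The small Ree case uses the involution-centralizer method of Holmes, Linton, O'Brien, Ryba and Wilson [25].

## Appendix B: Proof of Theorem 1: Surrogates for covariant kernels

We assume Theorem 2, which is proved independently in Appendix C.

An invariant kernel has the form $\kappa(x,x')=\langle xv,x'v\rangle$, where $G$ acts orthogonally on a real Hilbert space and $\|v\|\le1$. For a covariant kernel, take the Hermitian operators and $v=\rho_0$. Operator norms are written $\|\cdot\|$.

Index the cosets of the $t$-th factor by $\alpha=(t,i)$, write them as $c_\alpha H_\alpha$, and order them by increasing size. Let $\alpha_t$ be the first one containing $g_t$, and write $g_t=c_{\alpha_t}h_t$. Every coset of this factor that contains $g_t$ is at least as large as that one. Hence

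$$\Pr_\nu[\alpha_t=\alpha,\ h_t=h]\le 1/|H_\alpha| .\tag{B1}$$

By Theorem 2, a DL circuit finds $\alpha_t$ and a word $h_t=s_{t,1}\cdots s_{t,L}$ over a list $\Sigma_{\alpha_t}$. We pad with the identity so that $L=\mathrm{poly}(n)$ is fixed.

### 1. Filtering out the concentrated directions

Let $v_t=g_t\cdots g_rv$ and $v_{r+1}=v$. For $\alpha=(t,i)$ and $0<\gamma\le1$, define

$$C_\alpha=\mathbb E\big[(hv_{t+1})(hv_{t+1})^{T}\big],\qquad F_\alpha=C_\alpha(C_\alpha+\gamma)^{-1},$$

where $h$ is uniform in $H_\alpha$ and independent of $v_{t+1}$. Both operators commute with $H_\alpha$, and $0\le F_\alpha\le1$. With $\alpha=\alpha_t$, put

$$\hat g_t=c_\alpha F_\alpha s_{t,1}F_\alpha\cdots s_{t,L}F_\alpha=c_\alpha F_\alpha^{L+1}h_t .$$

This is a contraction depending only on $g_t$. Define

$$\kappa_\gamma(x,x')=\langle\hat g_1\cdots\hat g_rv,\ \hat g_1'\cdots\hat g_r'v\rangle .$$

**Supplemental Lemma 1.** *We have $\big(\mathbb E_{x,x'\sim\nu}(\kappa-\kappa_\gamma)^2\big)^{1/2}\le2r\sqrt{m(L+1)\gamma}$.*

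*Proof.* For $\lambda\ge0$ and $f=\lambda/(\lambda+\gamma)$,

$$\lambda(1-f^{L+1})^2\le\lambda(L+1)(1-f)\le(L+1)\gamma .$$

Let $b$ be independent of $g_t,\dots,g_r$, with $\|b\|\le1$. Conditioning on $b$ and using (B1) gives

$$\mathbb E\langle b,(g_t-\hat g_t)v_{t+1}\rangle^2\le\sum_{\alpha=(t,i)}\big\|(1-F_\alpha^{L+1})C_\alpha(1-F_\alpha^{L+1})\big\|\le m(L+1)\gamma .\tag{B2}$$

Now apply the identity

$$g_1\cdots g_rv-\hat g_1\cdots\hat g_rv=\sum_{t=1}^r\hat g_1\cdots\hat g_{t-1}(g_t-\hat g_t)v_{t+1}$$

first to $x$ and then to $x'$. This writes $\kappa-\kappa_\gamma$ as a sum of $2r$ terms of the form in (B2). In each term, $b$ depends only on the other data point and on the factors with index below $t$. The triangle inequality in $L^2$ completes the proof. ∎

Set $\gamma=\epsilon^2/(16B^2r^2m(L+1))$. Since $\mu\times\mu\le B^2\,\nu\times\nu$, the root-mean-square error of $\kappa_\gamma$ under $\mu$ is at most $\epsilon/2$. It remains to approximate $\kappa_\gamma$ pointwise to within $\epsilon/2$.

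### 2. The experiment

Fix $0<\eta\le\gamma/2$ and let $M=\lceil2rm/(\delta\eta^2)\rceil$. For each $\alpha=(t,i)$, draw independent copies $\ell_{\alpha,1},\dots,\ell_{\alpha,M}$ of $hg_{t+1}\cdots g_r$, with $h$ uniform in $H_\alpha$. Let $A_\alpha$ be the operator with columns $\ell_{\alpha,j}v/\sqrt M$. Then $\|A_\alpha\|\le1$.

The expected squared Hilbert–Schmidt norm of $A_\alpha A_\alpha^T-C_\alpha$ is at most $1/M$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$\|A_\alpha A_\alpha^T-C_\alpha\|\le\eta\quad\text{for all }\alpha .\tag{B3}$$

For any $g\in G$,

$$(A_\alpha^TgA_\beta)_{jk}=\frac{\kappa(\ell_{\alpha,j},\,g\ell_{\beta,k})}{M},\qquad(A_\alpha^Tv)_j=\frac{\kappa(\ell_{\alpha,j},1)}{\sqrt M}.$$

Estimating these kernel values to within $\eta$ estimates each such matrix or vector to within $\eta$ in norm. We estimate

- $A_\alpha^TA_\alpha$, and $A_\alpha^TsA_\alpha$ for $s\in\Sigma_\alpha$;
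- $A_\alpha^Tc_\beta A_\beta$, where $\beta$ belongs to the factor following that of $\alpha$;
- $A_\alpha^Tv$, where $\alpha$ belongs to the last factor;
- $A_\alpha^Tc_\alpha^{-1}c_\beta A_\beta$, where $\alpha$ and $\beta$ belong to the first factor.

By Hoeffding's inequality, $\mathrm{poly}(n,r,m,1/\eta,1/\delta)$ shots achieve this with probability at least $1-\delta/2$. From now on, assume that both good events occur.

### 3. The feature map

Let $\tilde K_\alpha$ be the symmetrized estimate of $A_\alpha^TA_\alpha$. Then $\tilde K_\alpha+\gamma\ge\gamma/2$. Put

$$W_\alpha=(\tilde K_\alpha+\gamma)^{-1/2},\qquad J_\alpha=A_\alpha W_\alpha .$$

The identity $A(A^TA+\gamma)^{-1}A^T=1-\gamma(AA^T+\gamma)^{-1}$, the resolvent identity and (B3) give

$$\|J_\alpha J_\alpha^T-F_\alpha\|\le\frac{2\eta}{\gamma^2}+\frac{\eta}{\gamma}\le\frac{3\eta}{\gamma^2}=:\theta .$$

In particular, $\|J_\alpha\|^2\le1+\theta$.

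Replace each of the $2r(L+1)$ filters in $\kappa_\gamma$ by the corresponding $J_\alpha J_\alpha^T$. The value changes by at most $(1+\theta)^{2r(L+1)}-1$. After regrouping, the new value is $z(x)^T\Gamma z(x')$, where

- $\Gamma$ is the positive semidefinite matrix with blocks $J_\alpha^Tc_\alpha^{-1}c_\beta J_\beta$, indexed by the cosets of the first factor;
- $z(x)$ is supported on block $\alpha_1$, where it is a product of matrices $J_\alpha^TsJ_\alpha$ and $J_\alpha^Tc_\beta J_\beta$ applied to $J_{\alpha_r}^Tv$, with $r(L+1)$ terms in all.

Each of these terms, and each block of $\Gamma$, has norm at most $1+\theta$. We know $W_\alpha$, and $\|W_\alpha\|^2\le2/\gamma$, so the experiment estimates each of them to within $\theta$.

Let $\tilde z(x)$ be the product of the estimated terms. Symmetrize the estimate of $\Gamma$ and discard its negative eigenvalues. The result $\tilde\Gamma$ satisfies $\|\tilde\Gamma-\Gamma\|\le2m\theta$. Define

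$$\Phi(x)=\tilde\Gamma^{1/2}\,\tilde z(x)\in\mathbb R^{mM}.$$

When $mrL\theta\le1$, replacing terms one at a time gives

$$|\langle\Phi(x),\Phi(x')\rangle-\kappa_\gamma(x,x')|=O(mrL\theta)$$

for all $x,x'$ in the support of $\nu$. Taking $\eta$ to be a small constant times $\epsilon\gamma^2/(mrL)$ makes this at most $\epsilon/4$. Arithmetic with polynomially many bits adds at most $\epsilon/4$. This proves Theorem 1. ∎

The argument does not need $G$ itself to be finite. It applies whenever the indices $\alpha_t$ and the words for $h_t$ can be read from $x$. This includes cosets of a stabilizer group in a product of copies of $SU(2)$, as in Ref. [3], with independent errors on a grid of polynomial size that can be identified by rounding.

### 4. Proof of Corollary 1

Let $\Delta_{ij}$ be the error of the surrogate on the pair $(x_i,x_j)$. Clipping does not increase it. Couple the real and simulated shots. Given the data, the runs diverge with probability at most $N\max_{i\ne j}|\Delta_{ij}|$. Finally,

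$$\mathbb E\max_{i\ne j}|\Delta_{ij}|\le\Big(\sum_{i\ne j}\mathbb E\Delta_{ij}^2\Big)^{1/2}\le N_s\epsilon .\qquad∎$$

## Appendix C: Proof of Theorem 2: Factorization

We write $a^b=b^{-1}ab$. *Computable* means computable by a DL circuit of size $\mathrm{poly}(n)$. A *word* is a product of polynomial length over a fixed list of polynomial size. A group is *factorable* if words for its elements are computable.

### 1. Reductions

A *reduction* for a group $K$ consists of a fixed proper subgroup $K'$ and a computable map from $g\in K$ to a word $w$ in elements of $K$, with $gw^{-1}\in K'$.

Subgroup chains have length at most $n$. Therefore $H$ is factorable if every nontrivial subgroup of $H$ has a reduction, and the costs of these reductions add. Factorization also decides membership: run the circuit on any $g\in G$, multiply out the resulting word, and compare with $g$.

We use four elementary facts.

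- **(R1)** A computable nontrivial action on polynomially many points gives a reduction to a point stabilizer. Store a transversal.
- **(R2)** A computable nontrivial homomorphism to $\mathbb Z/k\mathbb Z$, with $k\le2^n$, gives a reduction to its kernel. Choose $b$ mapping to a generator of the image and store the powers $b^{2^j}$.
- **(R3)** A reduction for the image of a computable homomorphism lifts to its domain. Store preimages of the list.
- **(R4)** Any homomorphism from a factorable group to a group with computable multiplication is computable. Store the images of the list.

### 2. Solvable groups

**Supplemental Lemma 2.** *Every solvable subgroup of $G$ is factorable.*

*Proof.* We also treat solvable subgroups of $GL_d(p)$ of order at most $2^n$, where $p$ is prime and $p^d\le2^n$. Let $K\ne1$ be a group of either kind.

*Abelian groups.* If $K\le G$, a coordinate of its discrete logarithm gives (R2). Suppose $K\le GL_d(p)$. If it acts nontrivially on a composition factor of $\mathbb F_p^d$, Schur's lemma identifies that action with a homomorphism to $\mathbb F_{p^j}^\times$ for some $j\le d$. Linear algebra and a field logarithm then give (R2). Otherwise $K$ is unitriangular in a suitable basis. An entry of the first superdiagonal that is not identically zero gives a nontrivial homomorphism to $\mathbb F_p$. Thus abelian groups are factorable, and their coordinates are computable by (R4).

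*Nilpotent groups.* If $K$ is nilpotent and non-abelian, choose $a$ in the second center but outside the center $Z(K)$. Then $g\mapsto[a,g]$ is a nontrivial homomorphism to $Z(K)$. A coordinate gives (R2). Thus nilpotent groups are factorable.

*Other solvable groups.* Let $Z\ne K$ be the last term of the upper central series, and let $V/Z\cong\mathbb F_p^d$ be a minimal normal subgroup of $K/Z$. The group $V$ is nilpotent, because $Z$ lies in its hypercenter and $V/Z$ is abelian. By (R4), the map $V\to\mathbb F_p^d$ is computable.

Conjugating lifts of a basis now computes a homomorphism from $K$ onto a group $K_1\le GL_d(p)$. It is nontrivial because $K/Z$ has trivial center. Its kernel contains $V$, so $|K_1|\le|K|/2$. Repeat with $K_1$. After at most $n$ rounds, each of polynomial cost, we reach a nontrivial nilpotent image. Its reduction lifts to $K$ by (R3). ∎

### 3. Passing to a simple group

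Let $K\le G$ be nonsolvable, and let $R$ be its largest solvable normal subgroup. We compute in $\bar K=K/R$ using representatives, and test equality by membership in $R$. Every fixed solvable subgroup of $\bar K$ is factorable, because its preimage is solvable.

The socle of $\bar K$ is a product of at most $n$ non-abelian simple groups $S_i$, which $\bar K$ permutes. This action is computable. Indeed, for $1\ne a\in S_i$, we have $a^g\in S_j$ exactly when $a^g$ fails to commute with a generator of $S_j$. If the action is nontrivial, use (R1). Otherwise $S=S_1$ is normal in $\bar K$, and we use the following result.

**Supplemental Proposition 1.** *There are a nontrivial solvable subgroup $X<S$ and a randomized DL circuit of polynomial size with the following property. Given $g\in\bar K$ that acts on $S$ as a uniformly random inner automorphism, the circuit returns a word $w$ with $X^w=X^g$, with probability at least $1/\mathrm{poly}(n)$.*

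The circuit may draw random elements of fixed subgroups and use them as letters.

This gives a reduction to the normalizer of $X$, which is proper because $S$ is simple. For any $g\in\bar K$, draw $b\in\bar K$ uniformly. The element $gb$ induces an inner automorphism with probability at least $1/|\mathrm{Out}(S)|$, and that automorphism is then uniform. The known orders of the outer automorphism groups give $|\mathrm{Out}(S)|=O(\log|S|)$ [26].

Apply the proposition to $gb$, and check that $gbw^{-1}$ normalizes $X$ by testing membership in $X$. After polynomially many trials, the failure probability is below $2^{-n}$ for every $g$. Some fixed choice of the randomness therefore works for all $g$. Hardwire this choice, and return $wb^{-1}$ from a successful trial.

It remains to prove the proposition. We use the classification of finite simple groups.

If $S$ is alternating, let $X$ be generated by a 3-cycle. If $S$ has bounded order, let $X$ be any subgroup of prime order. In both cases $X$ has polynomially many conjugates, so a random $w$ works. We may thus assume that $S$ is of Lie type in characteristic $p$, and has order above any desired constant.

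### 4. Groups of Lie type other than the small Ree groups

We use the standard structure of these groups [26, Chapters 2 and 3]. Let $X$ consist of the points of $S$ in the highest-root subgroup. For types ${}^2B_2$ and ${}^2F_4$, take instead the center of a Sylow 2-subgroup. Put $q=|X|$.

The normalizer $P=N_S(X)$ is parabolic, and its unipotent radical $Q$ satisfies $X\le Z(Q)$. The opposite subgroup is $X^-=X^{w_0}$ for a fixed $w_0\in S$. The group $Y=\langle X,X^-\rangle$ is an image of $SL_2(q)$, with $X$ and $X^-$ the upper and lower unitriangular groups. In types ${}^2B_2$ and ${}^2F_4$ it is instead the Suzuki group $Sz(q)$. The diagonal torus $T$ of $Y$ normalizes $X$, $X^-$ and $Q$.

We need two consequences.

**(a) The subgroup $X^g$ equals $(X^-)^u$ for some $u\in Q$ with probability at least $1/(2n)$.** These conjugates form the largest Bruhat cell in the coset space of $P$. The cells are indexed by a Weyl group orbit of roots, and there are at most $2\log_2|S|$ roots.

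**(b) Suitable elements of $T$ have no nontrivial fixed point on $Q$.** In the $SL_2$ case, every root occurring in $Q$ pairs with the highest coroot to $1$ or $2$. Hence $\mathrm{diag}(\lambda,\lambda^{-1})$ has this property whenever $\lambda^2\ne1$. In the Suzuki case, $T$ acts on the root groups of the ambient unipotent radical with weights $\lambda^{i+j\sqrt{2q}}$, where $|i|,|j|\le2$ and $(i,j)\ne(0,0)$. For $q\ge32$ these exponents are nonzero modulo $q-1$, so a generator of $T$ has the property.

Assume the event in (a). Fix $1\ne x\in X$ and compute $y=x^g$. Then

$$y=x_-^{\,u},\qquad 1\ne x_-\in X^-,\quad u\in Q,$$

where $x_-$ and $u$ are unknown. It suffices to compute $u$, since $Q$ is factorable and $X^g=X^{w_0u}$.

**Supplemental Lemma 3.** *Suppose $k\in T$ has no nontrivial fixed point on $Q$. Then $u\in Q$ is computable from $k$ and $z=u^{-1}u^k$.*

*Proof.* Let $Q=Q_0>Q_1>\cdots>1$ be the Frattini series, whose factors are $\mathbb F_p$-spaces. The map $u\mapsto u^{-1}u^k$ is injective, and hence bijective, on each $Q_i$. The induced linear map $k-1$ on $Q_i/Q_{i+1}$ is therefore invertible. Its matrix is computable by (R4).

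Suppose $u\in Q_i$. Solve a linear system for $u$ modulo $Q_{i+1}$, and lift the solution to $u_i\in Q_i$. Then $u=u'u_i$ with $u'\in Q_{i+1}$, and

$$u'^{-1}u'^{\,k}=u_i\,z\,(u_i^k)^{-1}.$$

Continue with $u'$. ∎

Choose $e$ with $2e\equiv1$ modulo the odd part of $|S|$, and write $\sqrt a=a^e$. This is a square root of $a$ whenever $a$ has odd order. For involutions $a$ and $b$, put

$$\sigma(a,b)=a\sqrt{ab}.$$

If $ab$ has odd order, $\sigma(a,b)$ conjugates $a$ to $b$. Both operations are computable and commute with conjugation.

#### Even $q\ge4$

In $Y$, the torus $T$ acts regularly on $X\setminus\{1\}$. Its normalizer is dihedral, and the elements of $N_Y(T)\setminus T$ are involutions exchanging $X$ and $X^-$. Thus $x_-=x^\tau$ for one such involution $\tau$.

Every involution of $Y$ that commutes with a nontrivial element of $X$ lies in $X$. If $x\tau$ had even order, its involution power would commute with both $x$ and $\tau$, forcing $\tau\in X$. Hence $x\tau$ has odd order, and

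$$\sigma(x,x^\tau)=x\sqrt{(x\tau)^2}=\tau .$$

Let $k$ generate $T$. The same calculation applies to the involution $\tau k$. Since $Q$ centralizes $x$ and $y^k=(x^{\tau k})^{u^k}$, we have

$$\sigma(x,y)=\tau^u,\qquad\sigma(x,y^k)=(\tau k)^{u^k}.$$

Using $uk(u^k)^{-1}=k$, we obtain

$$\sigma(x,y)\;k\;\sigma(x,y^k)=u^{-1}(\tau k)^2u^k=u^{-1}u^k .\tag{C1}$$

The left side is computable. Fact (b) and Supplemental Lemma 3 give $u$.

#### Odd $q\ge5$

Write

$$x_a=\begin{pmatrix}1&a\\0&1\end{pmatrix},\qquad x_-=\begin{pmatrix}1&0\\c&1\end{pmatrix},$$

where $c\ne0$ is unknown. The element $x_a\in X$ is computable from $a$ using a stored $\mathbb F_p$-basis. Draw $a\in\mathbb F_q^\times$ uniformly. The matrix $E=x_-x_ax_-$ has trace $2+2ac$, which is uniform on $\mathbb F_q\setminus\{2\}$.

One of $(q-1)/2$ and $(q+1)/2$ is odd. The nontrivial roots of unity $\zeta$ of order dividing that number give at least $(q-3)/4$ distinct traces $\zeta+\zeta^{-1}\in\mathbb F_q$. Hence $E$ has odd order with probability at least $1/8$. Assume that it does.

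The Cayley–Hamilton theorem gives $E+1=\mathrm{tr}(\sqrt E)\,\sqrt E$, and the left side is nonzero. Therefore

$$f_0:=x_-^{-1}\sqrt E=\frac{x_-^{-1}+x_ax_-}{\mathrm{tr}\sqrt E}=\frac1{\mathrm{tr}\sqrt E}\begin{pmatrix}2+ac&a\\0&2\end{pmatrix}.$$

Since this matrix has determinant one,

$$f_0=k\,x_{a/(2\lambda^2)},\qquad k=\mathrm{diag}(\lambda,\lambda^{-1}),\qquad\lambda^2=1+ac/2\ne1 .$$

As $u$ centralizes $x_a$, we can compute

$$f:=y^{-1}\sqrt{y\,x_a\,y}=f_0^{\,u}\in QT .$$

The fixed group $QT$ is solvable, and $f$ has image $k$ under the projection $QT\to T$. By (R4), we can compute $k$ and $\lambda^2$, and hence $f_0$. This remains true when $Y=PSL_2(q)$, because $\lambda^2$ is still well defined. Finally,

$$f^{-1}f_0=u^{-1}u^{f_0}=u^{-1}u^k .\tag{C2}$$

Fact (b) and Supplemental Lemma 3 again give $u$.

#### $q\in\{2,3\}$

The exceptional groups now have bounded order, so $S$ is classical. We use the theorem of Kantor and Seress [27]: for a black-box simple classical group, an isomorphism to its standard projective matrix group can be constructed and evaluated in time polynomial in the input length and the field size.

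We thus obtain the unique unipotent matrix representing $y$. Guess $x_-$ among the at most two possibilities. The $p$-group $Q$ acts by conjugation on the $\mathbb F_p$-space of matrices. It preserves a complete flag $V_0\supset V_1\supset\cdots\supset0$ and acts trivially on each successive quotient.

Let $Q^{(i)}$ be the stabilizer of $x_-$ modulo $V_i$. Then $Q^{(0)}=Q$ and $|Q^{(i)}:Q^{(i+1)}|\le p$. Suppose $y$ lies in the $Q^{(i)}$-orbit of $x_-$. One of at most $p$ stored coset representatives $b$ satisfies $y^{b^{-1}}\equiv x_-\pmod{V_{i+1}}$, and then $y^{b^{-1}}$ lies in the $Q^{(i+1)}$-orbit. Descending the flag computes an element of $Q$ conjugating $x_-$ to $y$. It equals $u$, because $C_S(x_-)$ normalizes $X^-$ and $Q$ meets that normalizer trivially.

### 5. The small Ree groups

Let $S={}^2G_2(q)$, where $q\ge27$ is an odd power of $3$. Its Sylow 2-subgroups are elementary abelian. It has a single class of involutions, of size $I=q^2(q^2-q+1)$. The centralizer of an involution $t$ is $C=\langle t\rangle\times PSL_2(q)$ [28]. Take $X=\langle t\rangle$.

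The group $C$ has abelian Sylow 3-subgroups, so none of its sections is a small Ree group. The cases already proved therefore show that its preimage in $G$ is factorable.

*Two counts.* The group $PSL_2(q)$ has one class of $q(q-1)/2$ involutions. It has $q(q+1)/2$ cyclic subgroups of odd order $(q-1)/2$. These intersect trivially, and each is inverted by $(q-1)/2$ involutions. Two random involutions of $PSL_2(q)$ thus have a product of odd order with probability at least

$$\frac{(q+1)(q-3)}{2q(q-1)}\ge\frac13 .$$

For each involution $y\in S$, consider pairs $(a,yb)$, where $a$ and $b$ are involutions in the $PSL_2(q)$ factor of $C_S(y)$ and $ab$ has odd order. The product of such a pair has $y$ as its involution power, so different $y$ give different pairs. Two random involutions of $S$ therefore have a product of even order with probability at least

$$\frac{q^2(q-1)^2}{12\,I}\ge\frac1{13}.$$

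*A subroutine.* Given an involution $y\in C$, we find a word $w$ with $t^w=y$, with probability at least $1/6$. This is trivial for $y=t$. The other involutions of $C$ form two $C$-classes, with stored representatives $t_i=t^{w_i}$. Guess $i$ and draw $b\in C$ uniformly. With probability at least $1/6$, the product $t_i^{\,b}y$ has odd order. In that case, factor $\sigma(t_i^{\,b},y)$ in $C$ and return $w=w_i\,b\,\sigma(t_i^{\,b},y)$.

*The algorithm.* The involution $z=t^g$ is uniform. With probability at least $1/13$, the product $tz$ has even order. Raising it to the odd part of $|S|$ gives an involution $y$ that commutes with $t$ and $z$. The subroutine gives $w$ with $t^w=y$. Then $z^{w^{-1}}\in C$, and a second call gives $w'$ with $t^{w'}=z^{w^{-1}}$. Thus $t^{w'w}=t^g$ with constant probability.

This proves Supplemental Proposition 1, and with it Theorem 2. ∎

### 6. Proof of Corollary 2

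For permutation groups, the Schreier–Sims algorithm constructs a stabilizer chain from generators in polynomial time [16]. Its transversals give membership tests, short words and uniform samples. These are all that Appendix B requires.

A matrix group over a finite field is also a matrix group over the prime field. The abelian case of Supplemental Lemma 2 therefore replaces every logarithm in a subgroup of $G$ by field logarithms of the same characteristic. Fields of other characteristics, however, could arise in the last case of that lemma. For a matrix group we avoid them by giving a direct reduction for each solvable $1\ne K\le GL_d(p)$.

If $K$ is unitriangular in some basis, use a superdiagonal entry as before. Otherwise pass by (R3) to a nontrivial irreducible image, still called $K$. If it is abelian, use a field logarithm in characteristic $p$. If not, let $V/Z(K)$ be a minimal normal subgroup of $K/Z(K)$. It is an elementary abelian $l$-group for some prime $l$.

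- If $V$ is abelian, it acts semisimply by Clifford's theorem. Since it is noncentral, $K$ permutes its at most $d$ weight spaces nontrivially. These spaces are defined over an extension field of degree at most $d$, so (R1) applies.
- Otherwise $Z(V)=Z(K)$ by minimality. The center lies in the field of endomorphisms commuting with $K$. Over that field, representatives of $V/Z(K)$ are linearly independent, since $V$ acts on them by conjugation through distinct characters. Hence $|V/Z(K)|\le d^2$. For $a\in V\setminus Z(K)$, the power $a^l$ is central, so each coset of $Z(K)$ contains at most $l\le d^2$ conjugates of $a$. Apply (R1) to this conjugacy class, which has size at most $d^4$.

Thus only field logarithms in characteristic $p$ are needed. For fixed $p$, Kleinjung and Wesolowski compute these in expected quasi-polynomial time [29]. Fixing the randomness gives circuits of quasi-polynomial size. ∎

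## Appendix D: Proof of Theorem 3: Equivalence

Assume the first statement, and hardwire a successful outcome of the experiment in Theorem 1. For each $n$, select the logarithm gate in the surrogate with the largest classical circuit complexity. The corresponding groups form an efficient abelian family. All the gates therefore have polynomial-size circuits, which proves the second statement.

Conversely, let $A=\langle a_1\rangle\times\cdots\times\langle a_k\rangle$ be efficient. Fix a factor of order $d\ge2$, let $e(x)$ be the corresponding coordinate, and put $\omega=e^{2\pi i/d}$. The representation $x\mapsto\mathrm{diag}(1,\omega^{e(x)})$ with fiducial state $|+\rangle$ gives

$$\kappa(x,x')=\frac12+\frac14\Big(\omega^{e(x')-e(x)}+\omega^{e(x)-e(x')}\Big).$$

On uniform data its variance is $1/8$ for $d\ge3$, and $1/4$ for $d=2$. A quantum computer evaluates it using the abelian discrete logarithm algorithm [30].

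Suppose a classical circuit approximates $\kappa$ with root-mean-square error $1/100$. Clip its output to $[0,1]$. Given $y\in A$, draw $x$ and $z$ uniformly by choosing their coordinates. The pair $(x,xyz)$ is uniform, and

$$\mathbb E\big[\kappa(x,xyz)\,\omega^{-e(z)}\big]=\begin{cases}\omega^{e(y)}/4,&d\ge3,\\ \omega^{e(y)}/2,&d=2.\end{cases}$$

Replacing $\kappa$ by the circuit changes this expectation by at most $1/100$. Thus $O(n)$ samples determine $\omega^{e(y)}$ to within $1/10$, except with exponentially small probability.

Apply this procedure to $y,y^2,y^4,\dots,y^{2^n}$. It determines every $2^je(y)/d$ modulo $1$ to within $1/16$. Successive halving, as in Kitaev's phase estimation [30], recovers $e(y)$. Fixing the randomness gives a circuit that is correct for all $y$.

There are at most $n$ coordinates. If logarithms in the family have no polynomial-size circuits, choosing the hardest coordinate for each $n$ gives the kernel claimed in the theorem. ∎
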